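# A Correlation Threshold for High-Fidelity Coding in Networks with Fixed, Bounded Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive correlations can lower the error of a neural code and raise its capacity. In the theory of da Silveira and Berry, both effects culminate at "lock-in", where the couplings between neurons become infinite. We ask how far both can be pushed with finite couplings. We study pairwise maximum entropy networks of $N$ binary neurons, with bounded, stimulus-independent couplings and firing probabilities in a range $[q,p]\subset(0,1)$. When the correlations lie within $O(1/N)$ of a common value $c\in[0,1)$, the answer changes abruptly at
$$c^*=\sqrt{\frac{q(1-p)}{p(1-q)}}.$$
For $c<c^*$, every code for exponentially many stimuli has error at least $e^{-O(N)}$. For $c>c^*$, we construct codes for exponentially many stimuli with error $e^{-\Theta(N^2)}$. No exponent of higher order is possible, even for two stimuli. If $p=1-q$ and $c^*<c<1/3$, the correlation matrix can also be made exactly independent of the stimulus, by adding a vanishing fraction of strongly correlated neurons.

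## Author Summary

A good neural code represents many stimuli and rarely confuses them. We show that, in a standard model with couplings of limited strength, the two goals compete when correlations are weak and nearly uniform. The competition ends once the shared fluctuations are large enough to saturate neurons. A network can then have an up state, in which no preferred neuron is silent, and a down state, in which no other neuron fires. If it also controls its spike count, the number of digits of accuracy grows with the number of connections rather than the number of neurons.

## Introduction

Shared variability was first viewed as a limit on the benefit of pooling neurons [2]. It was later found that suitably arranged correlations move noise away from the directions that carry the signal [3–5]. Da Silveira and Berry [1] took this idea to an extreme for binary neurons. When correlations across pools exceed those within pools by the right amount, the pool counts lock in to a set of lower dimension. The discrimination error then becomes tiny. They also estimated that a population of many small pools carries 0.14 to 0.28 bits per neuron, however small the tolerated error.

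These conclusions are stated in terms of correlations, which stay moderate at lock-in. The couplings of the underlying maximum entropy model do not. With finite couplings every response has positive probability, so exact lock-in is out of reach. How small can the error be, and can it stay that small when the number of stimuli is exponential in $N$?

We answer these questions for networks in which the couplings are fixed and the stimulus acts through the inputs. If correlations are nearly uniform and lie below an explicit threshold, a code with positive capacity per neuron has an error exponent of order at most $N$, as independent neurons do. Above the threshold, we construct codes with positive capacity per neuron and an exponent of order $N^2$. The construction combines lock-in with the saturation of single neurons by a shared state.

## Results

The response to stimulus $s\in\{1,\dots,\Omega\}$ is a pattern $x\in\{0,1\}^N$ drawn from
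$$P_s(x)\propto\exp\Big(\sum_i h_i^s x_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad |J_{ij}|\le J. \tag{1}$$
Each $P_s$ is the maximum entropy distribution for its own firing probabilities and correlations. The fields $h_i^s$ are arbitrary, and the couplings do not depend on $s$, as in Refs. [7, 8].

We fix $0<q<p<1$. A *code* is a family (1) in which every firing probability $r_i^s$ lies in $[q,p]$. As in Ref. [1], performance is measured by the worst maximum likelihood error over pairs of stimuli, and by the capacity per neuron:
$$\varepsilon=\max_{s\ne t}\ \frac12\sum_x\min\{P_s(x),P_t(x)\},\qquad \mathcal C=\frac{\log_2\Omega}{N}.$$
Let $c_{ij}^s$ be the correlation coefficients. Their *heterogeneity* about a value $c$ is
$$\eta=\max_s\binom N2^{-1}\sum_{i<j}|c_{ij}^s-c|.$$
The threshold $c^*$ defined in the Abstract is the largest correlation possible between two neurons that fire with probabilities $p$ and $q$. All proofs are in Models and Methods.

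### Below a Critical Correlation, Fidelity Is Paid For in Capacity

**Theorem 1.**

*(a) Every code with $\Omega\ge2$ satisfies $\ln(1/\varepsilon)\le JN^2+CN$, where $C$ depends only on $p$ and $q$.*

*(b) Let $0\le c<c^*$. Every code with $\Omega\ge7$ and heterogeneity $\eta$ about $c$ satisfies*
$$\ln\frac1{2\varepsilon}\le C\,\big(N+\eta JN^2\big)\max\Big\{1,\frac N{\ln\Omega}\Big\}, \tag{2}$$
*where $C$ depends only on $p$, $q$ and $c$.*

For fixed $J$, $\eta=O(1/N)$ and $\ln\Omega\le N$, this reads
$$\ln\Omega\cdot\ln(1/\varepsilon)=O(N^2). \tag{3}$$

The correlation pattern of Ref. [1] has heterogeneity of this size. Pools of $n$ neurons with cross-pool correlation $c$ lock in when the within-pool correlation is $c-(1-c)/(n-1)$. At that point $\eta=(1-c)/(N-1)$, whatever the pool size. Thus, when $c<c^*$, Eq. (3) governs every network (1) that approaches this pattern. For firing probabilities in $[1/4,3/4]$, the threshold is $c^*=1/3$.

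### Above the Critical Correlation, the Trade-Off Disappears

**Theorem 2.** *Let $c^*<c<1$. There are $\mathcal C_0,\kappa>0$, depending only on $p,q,c$, such that for every $J>0$ and all sufficiently large $N$ there is a code with*
$$\Omega\ge2^{\mathcal C_0N},\qquad \varepsilon\le e^{-\kappa JN^2},$$
*and with $c_{ij}^s=c+O(1/N)$ for every pair of neurons and every stimulus.*

The product in Eq. (3) is now of order $N^3$, so the threshold in Theorem 1(b) cannot be raised. By Theorem 1(a), the exponent $JN^2$ is optimal up to a constant factor. The error in identifying one stimulus among all $\Omega$ is at most $2\Omega\varepsilon$, which is also $e^{-\Theta(N^2)}$.

The threshold is low when baseline firing is rare. For $p=0.5$ and $q=0.01$, it is $c^*\approx0.10$.

### The Mechanism Is Saturation with a Locked Spike Count

Each stimulus selects a set of preferred neurons, and on each trial the network is in one of two states.

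- In the *up* state, all preferred neurons fire, together with a nearly fixed number of others.
- In the *down* state, only preferred neurons fire, and a nearly fixed number of them stay silent.

The extra spikes and the omissions fall on random neurons, so the response to one stimulus still has entropy of order $N$.

If two preferred sets are far apart, every pattern breaks these rules for one of the two stimuli, and does so by a number of spikes of order $N$. A suitable network makes such a violation cost an energy of order $JN^2$.

The scheme needs a shared fluctuation that raises a firing probability $p$ to one and lowers a firing probability $q$ to zero. With uniform correlations, this takes a correlation of at least $c^*$. Theorem 1 shows that no other scheme manages with less.

### The Correlations Can Be Exactly Independent of the Stimulus

In Theorem 2, the correlations may vary with the stimulus by $O(1/N)$. Since lock-in is itself an effect of that size, one could suspect that this variation produces the gain. In the symmetric case it can be removed. We write $\mathsf H$ for the binary entropy in bits.

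**Theorem 3.** *Let $p=1-q$, let $c^*<c<1/3$, and let*
$$0<\mathcal C_0<1-\mathsf H\Big(\frac{2c}{1+c}\Big).$$
*There is $\kappa>0$ such that for every $J>0$ and all sufficiently large $N$ there is a code with $\Omega\ge2^{\mathcal C_0N}$ and $\varepsilon\le e^{-\kappa JN^2}$ whose correlation matrix is the same for all stimuli. All its correlations are positive. Outside a set of $O(N^{4/5})$ neurons they equal $c+o(1)$, and $\eta=O(N^{-1/5})$.*

Below the threshold, the same heterogeneity and a positive capacity allow only $\ln(1/\varepsilon)=O(N^{9/5})$. Hence, for $p=1-q$ and $q<1/4$, the threshold for an exponent of order $N^2$ is sharp among codes with exactly stimulus-independent correlations.

At $c=0.1$, the construction carries more than 0.31 bits per neuron, with firing probabilities near 0.09 and 0.91. At $c=0.03$, it carries more than 0.67 bits, with firing probabilities near 0.03 and 0.97.

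### The Bound Has the Right Dependence on Capacity and on Heterogeneity

**Proposition 4.** *Fix $J>0$ and measure heterogeneity about $c=0$. There are positive constants $\kappa,\mathcal C_1,n_{\min}$ for which the following hold.*

*(a) If $p=1-q$ and $7\le\Omega\le2^{\mathcal C_1N}$, there is a code for $\Omega$ stimuli with $\eta=O(1/N)$ and $\ln(1/\varepsilon)\ge\kappa JN^2/\ln\Omega$.*

*(b) If $n_{\min}\le n\le N$, there is a code with $\mathcal C\ge\mathcal C_1$, $\eta\le n/N$ and $\ln(1/\varepsilon)\ge\kappa JnN$.*

Part (a) uses pools with locked counts, and it attains Eq. (3). Part (b) shows that, at positive capacity, the exponent can grow in proportion to the heterogeneity, which is the most that Eq. (2) permits.

## Discussion

The two benefits of correlation described in Ref. [1] become linked once the couplings are fixed and bounded. For nearly uniform correlations below $c^*$, they limit each other. Above $c^*$, a single network has both, each at its best order of magnitude.

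### Comparison with Earlier Work

Hu, Zylberberg and Shea-Brown [4] characterized the covariances that cancel noise for a linear readout. Their conditions concern covariance matrices and place no bound on couplings. Mahuas et al. [6] found a critical noise correlation above which the mutual information exceeds its value for independent neurons, in pairs and in Gaussian populations. Their threshold is set by the signal correlation and marks a change of sign. The threshold here marks a change in scaling with $N$.

Tkačik et al. [7] optimized the mutual information of model (1) in small networks. For conditionally independent neurons, uncertainty about the stimulus decays exponentially in $N$ [9, 10]. Hopfield networks with exponentially many robust fixed points were constructed in Refs. [11, 12]. Those results concern recovery from corrupted initial states, with no prescribed noise correlations. We know of no earlier result that gives the trade-off (2), or an exponent of order $N^2$ at positive capacity under the present constraints.

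Several ingredients are classical. Pairwise models with uniform positive correlation are known to be bimodal [13]. The up and down states produce the unidirectional errors of coding theory [14], and our codebooks come from the greedy Gilbert–Varshamov argument. The value $c^*$ is the Fréchet bound for two binary variables. The counting step in Theorem 1 is a discrete version of Talagrand's proof of the dual Sudakov inequality [15], adapted to an indefinite quadratic form.

### Scope of the Results

Theorem 1(b) requires stimulus-independent couplings. It does not cover models whose couplings are refitted for each stimulus, as in the numerical procedure of Ref. [1]. The codes of Theorem 3 have both fixed couplings and fixed correlations, so they belong to either setting.

The constructions are asymptotic, and we have not optimized their constants or treated $c=c^*$. They describe equilibrium distributions and say nothing about the time needed to reach them. Noise in the fields themselves, which would impose its own limit on performance [16], is outside the model.

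## Models and Methods

Below, $C$ and $\kappa$ denote positive constants that are independent of $N$ and may change from line to line.

### Derivation of the Lower Bound on the Error (Theorem 1)

**Part (a).** Given the other neurons, the log-odds that neuron $i$ fires is $h_i^s+\sum_jJ_{ij}x_j$. It ranges over an interval of length at most $JN$. This interval contains $\ln[r_i^s/(1-r_i^s)]$, because $r_i^s$ is an average of the conditional firing probabilities.

One flip therefore changes $\ln P_s$ by at most $JN+C$. Some pattern has probability at least $2^{-N}$, so all patterns have probability at least $e^{-JN^2-CN}$. This proves (a).

**Part (b).** Regard $f_s=-\ln P_s$ as a multilinear polynomial on $\mathbb R^N$. Its quadratic part,
$$Q(y)=-\sum_{i<j}J_{ij}y_iy_j,$$
is the same for all $s$. For $\theta\in[0,1]^N$, the value $f_s(\theta)$ is the mean of $f_s$ over independent neurons with firing probabilities $\theta$. In particular $f_s\ge0$ on $[0,1]^N$.

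*Step 1: an interior point of low energy.* Put
$$a=\sqrt{\frac q{1-q}},\qquad b=\sqrt{\frac{1-p}p},\qquad w=\frac a{a+b}, \tag{4}$$
so that $ab=c^*$. Let $\lambda=\sqrt{c/c^*}<1$.

Fix $s$, write $r_i=r_i^s$, and let $\sigma_i=\sqrt{r_i(1-r_i)}$. Since $r_i\in[q,p]$, we have $a\sigma_i\le r_i$ and $b\sigma_i\le1-r_i$. The two points
$$\theta_s=r+\lambda b\sigma,\qquad \theta_s'=r-\lambda a\sigma$$
therefore lie in $[0,1]^N$. Moreover $\theta_s\in[g,1-g]^N$, where $g=\min\{q,(1-\lambda)(1-p)\}\le\frac12$.

Mix the two corresponding independent populations with weights $w$ and $1-w$. The mixture has firing probabilities $r$ and correlations $\lambda^2ab=c$. The mean of $f_s$ under $P_s$ is the entropy of $P_s$, which is at most $N\ln2$. Comparing the two means gives
$$wf_s(\theta_s)+(1-w)f_s(\theta_s')\le N\ln2+\sum_{i<j}J_{ij}\sigma_i\sigma_j(c_{ij}^s-c)\le N+\eta JN^2.$$
With $A=(N+\eta JN^2)/(wg^2)$, we obtain
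$$f_s(\theta_s)\le g^2A. \tag{5}$$

*Step 2: $Q$ is nearly nonnegative.* If $\|y\|_\infty\le g$, then
$$0\le f_s(\theta_s+y)+f_s(\theta_s-y)=2f_s(\theta_s)+2Q(y).$$
By Eq. (5) and homogeneity,
$$Q(y)\ge-A\|y\|_\infty^2\qquad\text{for all }y\in\mathbb R^N. \tag{6}$$

*Step 3: two stimuli are close in $Q$.* Let $K^2=\max\{1,4N/\ln\Omega\}$. Let $\nu_s$ be the product measure on $\{-1,1\}^N$ with mean $\theta_s/K$. For $Z$ drawn from $\nu_s$, put $y_s=Z-\theta_s/K$.

The coordinates of $y_s$ are independent, centered and at most 2 in absolute value. Since $Q$ has no diagonal terms, $Q(y_s)$ has mean zero, and by Eq. (6) it is at least $-4A$. By Markov's inequality, the set
$$G_s=\{Z:Q(y_s)\le4A\}$$
has $\nu_s(G_s)\ge\frac12$. Also,
$$\sum_Z\nu_s(Z)^2\le2^{-N}e^{N/K^2}\le2^{-N}\Omega^{1/4}.$$
The Cauchy–Schwarz inequality gives $|G_s|\ge2^N/(4\Omega^{1/4})$.

For $\Omega\ge7$, these sizes add up to more than $2^N$. Hence some $Z$ lies in $G_s\cap G_t$ with $s\ne t$. For this pair, $\Delta=\theta_t-\theta_s=K(y_s-y_t)$. By Eq. (6),
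$$Q(\Delta)=K^2\big[2Q(y_s)+2Q(y_t)-Q(y_s+y_t)\big]\le32AK^2.$$

*Step 4: a shared response.* Write
$$f_s(\theta_s+\tau\Delta)=f_s(\theta_s)+\tau B+\tau^2Q(\Delta).$$
Since $\|\Delta\|_\infty\le1$, this is nonnegative at $\tau=-g$, so $B\le gA+gQ(\Delta)$. Taking $\tau=1$ and using Eq. (5) for both stimuli,
$$f_s(\theta_t)+f_t(\theta_t)\le(2g^2+g)A+(1+g)Q(\Delta)\le49AK^2.$$
The left side is an average of $f_s(x)+f_t(x)$ over patterns, and both terms are nonnegative. Some pattern thus has probability at least $e^{-49AK^2}$ under both stimuli. This proves Eq. (2) with $C=196/(wg^2)$. ∎

### Concentration of the Spike Counts

Divide the neurons into a bounded number of pools of sizes $n_\mu$. Let $k_\mu$ count either the active or the silent neurons of pool $\mu$. Consider a distribution
$$P(x)\propto e^{-\gamma U(k)+T(k)},$$
where $\gamma>0$ is fixed and $T$ changes by $O(1)$ when one count changes by one.

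Suppose the count vectors are partitioned into *basins*, each containing a reference vector $k^*$ with $U(k^*)=0$. Suppose also that every coordinate of $k^*$ is either *saturated*, meaning $k_\mu^*\in\{0,n_\mu\}$, or *free*, meaning that $k_\mu^*/n_\mu$ is bounded away from 0 and 1.

**Lemma 5.** *Assume that on each basin*
$$U(k)\ge\kappa\sum_{\rm free}(k_\mu-k_\mu^*)^2+\kappa\sqrt N\sum_{\rm saturated}|k_\mu-k_\mu^*|. \tag{7}$$
*Then, for large $N$, the probability of each basin is within a constant factor of that of its reference vector. Conditionally on the basin, $\langle\|k-k^*\|^2\rangle=O(1)$.*

*Proof.* Let $d_\mu=|k_\mu-k_\mu^*|$. The ratio $\binom{n_\mu}{k_\mu}/\binom{n_\mu}{k_\mu^*}$ is at most $e^{Cd_\mu}$ for a free coordinate, by log-concavity. It is at most $N^{d_\mu}$ for a saturated one. For large $N$, therefore,
$$\frac{P(k)}{P(k^*)}\le\prod_{\rm free}e^{-\gamma\kappa d_\mu^2+Cd_\mu}\prod_{\rm saturated}e^{-d_\mu}.$$
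The right side has a bounded sum over $k$, even after multiplication by $\|k-k^*\|^2$. ∎

Given the counts, the pattern is uniform within each pool. The first and second moments of $P$ thus agree, up to $O(1/\min_\mu n_\mu)$, with those of a mixture of independent populations. The mixture has one component per basin, with firing probabilities read from $k^*$.

### Construction of the Two-State Code (Theorem 2)

*Parameters.* Shrinking $[q,p]$ to a point raises the threshold continuously to 1. We may therefore choose $q<q'<p'<p$ whose threshold is exactly $c$. Define $a,b,w$ by Eq. (4) from $p'$ and $q'$, so that $ab=c$. Put
$$u=q'+c(1-q'),\qquad v=1-p'+cp'.$$
Both numbers lie in $(0,1)$.

With $\sigma=\sqrt{r(1-r)}$, the map $r\mapsto r+b\sigma$ sends $(p',q')$ to $(1,u)$, and the map $r\mapsto r-a\sigma$ sends $(p',q')$ to $(1-v,0)$. A mixture of these two independent populations, with weights $w$ and $1-w$, has firing probabilities $p'$ and $q'$ and all correlations equal to $c$. We call it the *ideal mixture*.

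Split the neurons into modules $j=0,1,2$ of sizes $n_j=N/3+O(1)$. Module $j$ has a preferred set $S_j$ of size $\lfloor\rho_jn_j\rfloor$, where
$$\rho_0=\tfrac12,\qquad u<\rho_1<1,\qquad 0<\rho_2<1-v.$$
The set $S_0$ is fixed, and the stimulus selects $S_1$ and $S_2$.

Let $m_j$ count the silent neurons in $S_j$, and let $e_j$ count the active neurons in the rest of module $j$. Set
$$\bar m_j=\lfloor v|S_j|\rfloor,\qquad \bar e_j=\lfloor u(n_j-|S_j|)\rfloor.$$
The up reference vector has $(m_j,e_j)=(0,\bar e_j)$ for all $j$. The down reference vector has $(m_j,e_j)=(\bar m_j,0)$.

*The energy.* Define
$$\alpha=\frac{m_0}{\bar m_0},\quad \beta=\frac{e_0}{\bar e_0},\quad d=\alpha+\beta-1,\quad X_j=\frac{m_j-\alpha\bar m_j}N,\quad Y_j=\frac{e_j-\beta\bar e_j}N.$$
For a large constant $\Lambda$, let
$$E=\alpha\beta+\Lambda d^2+\sum_{j\ge1}\Big[\frac{2(\beta m_j+\alpha e_j)}N+(Y_j-X_j)^2-d(X_j+Y_j)\Big]. \tag{8}$$
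This function vanishes at both references. It is quadratic in $x$, and the coefficient of each product of two neurons in $N^2E$ is bounded.

These coefficients do not depend on the stimulus. Indeed, $e_j-m_j$ is the spike count of module $j$ minus the constant $|S_j|$, and
$$2(\beta m_j+\alpha e_j)-d(m_j+e_j)=(m_j+e_j)-(\beta-\alpha)(e_j-m_j).$$
The stimulus thus enters Eq. (8) only through the terms $(m_j+e_j)/N$, which are linear in $x$.

*Growth away from the references.* Let the up basin be $\{\beta\ge\alpha\}$, and let the down basin be its complement. Consider the sum of nonnegative terms
$$F=\alpha\beta+d^2+\sum_{j\ge1}\Big[\frac{2(\beta m_j+\alpha e_j)}N+(Y_j-X_j)^2\Big].$$
We claim that, on the up basin,
$$N^2F\ge\kappa\Big(\|k-k^*\|^2+N\sum_{j\ge0}m_j\Big). \tag{9}$$
If $\beta<\frac14$, then $d^2\ge\frac14$, and the claim follows because the bracket is $O(N^2)$. If $\beta\ge\frac14$, then
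$$F\ge\frac\alpha4+d^2+\sum_{j\ge1}\Big[\frac{m_j}{2N}+(Y_j-X_j)^2\Big].$$
The quantities $\alpha$, $d$, $m_j/N$ and $Y_j-X_j$ vanish at $k^*$. They determine $(k-k^*)/N$ through a linear map with bounded coefficients. Since $\alpha$ and $m_j/N$ are bounded and nonnegative, they dominate a multiple of their squares. This proves Eq. (9). The same bound holds on the down basin, with $e_j$ in place of $m_j$.

The sum $\Sigma=\sum_{j\ge1}(X_j+Y_j)$ is affine in $k/N$, has bounded coefficients, and vanishes at both references. Hence $|\Sigma|\le C\sqrt F$, and $|d\Sigma|\le\frac12F+\frac12C^2d^2$. For large $\Lambda$,
$$E=F+(\Lambda-1)d^2-d\Sigma\ge\tfrac12F.$$
Thus Eq. (9) holds for $E$ as well. The argument applies to real values of the counts, a fact we use later.

*The network.* Let $P_s\propto e^{-\gamma N^2E+T}$, where $T=\tau(e_0-m_0)$. Take $\gamma$ to be a small constant times $J$, so that $|J_{ij}|\le J$. Lemma 5 applies for bounded $\tau$.

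The numbers of patterns at the two references lie between $1$ and $2^N$, while their values of $e_0-m_0$ differ by $\Theta(N)$. As $\tau$ runs over a large fixed interval, the probability of the up basin therefore passes from near 0 to near 1. Choose $\tau$ so that it equals $w$.

The same $\tau$ serves for all stimuli, since they differ by permutations within modules. The first and second moments are then within $O(1/N)$ of those of the ideal mixture. In particular, the firing probabilities lie in $[q,p]$, and $c_{ij}^s=c+O(1/N)$.

*The codebook.* Let $S$ be a fixed subset of size $\lfloor\rho n\rfloor$ of $n$ neurons, and let $S'$ be a uniformly random subset of the same size. Then $|S'\setminus S|$ has mean $\rho(1-\rho)n+O(1)$. By Hoeffding's inequality for sampling without replacement [17], it falls more than $\xi n$ below its mean with probability at most $e^{-2\xi^2n}$.

Our choice of densities gives $\rho_1(1-\rho_1)>u(1-\rho_1)$ and $\rho_2(1-\rho_2)>v\rho_2$. Greedy selection thus provides constants $\xi,\mathcal C_0>0$ and sets $S_1^s,S_2^s$ for $\lceil2^{\mathcal C_0N}\rceil$ stimuli, such that for $s\ne t$,
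$$|S_1^t\setminus S_1^s|>\bar e_1+2\xi N,\qquad |S_2^t\setminus S_2^s|>\bar m_2+2\xi N. \tag{10}$$

*The error.* Fix a pattern $x$ and stimuli $s\ne t$. The basin of $x$ depends only on module 0, so it is the same for both. A neuron of $S_j^t\setminus S_j^s$ contributes to $m_j^t$ if it is silent and to $e_j^s$ if it is active. Hence
$$m_j^t+e_j^s\ge|S_j^t\setminus S_j^s|.$$
Apply Eq. (10) with $j=1$ in the up basin and $j=2$ in the down basin. For one of the two stimuli, some count differs from its reference value by more than $\xi N$. By Eq. (9),
$$\max\{E_s(x),E_t(x)\}\ge\kappa\xi^2. \tag{11}$$
Comparison with a reference pattern gives $P_s(x)\le e^{-\gamma N^2E_s(x)+O(N)}$. Summing over the $2^N$ patterns yields $\varepsilon\le e^{-\kappa JN^2}$ for large $N$, with $\kappa$ independent of $J$. ∎

### Removal of the Stimulus Dependence (Theorem 3)

Symmetry will reduce stimulus independence to two scalar equations. We solve them by adding two rare fluctuations whose probabilities can be tuned.

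*Setup.* Let $\delta=c/(1+c)$, so that $q<\delta<\frac14$. Take $q'=\delta$ and $p'=1-\delta$, which gives $u=v=2\delta$ and $w=\frac12$.

Keep only modules 0 and 1, with even sizes and $\rho_0=\rho_1=\frac12$. Then $\bar m_j=\bar e_j=\lfloor\delta n_j\rfloor$. Module 0 takes a small fixed fraction of the neurons. Add three pools of $L=N^{4/5}+O(1)$ neurons each, and put $\ell=\lfloor N^{3/5}\rfloor$.

Module 1 now serves both basins, provided $|S_1^t\setminus S_1^s|>\bar m_1+2\xi N$. Greedy selection gives at least
$$\binom{n_1}{n_1/2}\,2^{-n_1\mathsf H(2\delta+4\xi N/n_1)}$$
such sets. This exceeds $2^{\mathcal C_0N}$ when $\xi$ and $n_0/N$ are small enough and $N$ is large.

Write $z_j=e_j-m_j$ and $D_j=e_j+m_j$. From Eq. (8), there is a quadratic form $R$ with bounded coefficients such that
$$N^2E=R(z_0\mp\bar m_0,\ z_1\mp\bar m_1).$$
The upper sign holds on the face $m_0=m_1=0$, and the lower sign on the face $e_0=e_1=0$. By Eq. (9), $R(\phi)\ge\kappa\|\phi\|^2$.

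Let $y_0,y_+,y_-$ be the activities of the new pools, rescaled to $[-1,1]$. Define
$$\omega_\pm=\frac{y_0-y_\pm}2,\qquad \phi=(z_0-\bar m_0y_0,\ z_1-\bar m_1y_0),\qquad \zeta=\ell\,(\omega_+-\omega_-,\ \omega_++\omega_-).$$
With $V=R(\phi-\zeta)-R(\phi)$ and a large constant $\Lambda'$, the new energy is
$$U=N^2E+V+\Lambda'\ell\Big[D_0-y_0z_0+N\sum_{i\in\{0,+,-\}}(1-y_i^2)\Big]. \tag{12}$$
The added terms are quadratic in $x$, independent of the stimulus, and of size $O(N\ell)$. Their couplings are $O(N\ell/L^2)=O(1)$. The derivatives of $V$ are $O(\ell)$ in each $z_j$ and $O(N\ell)$ in each $y_i$.

There are eight references, one for each $y\in\{-1,1\}^3$. Each lies on the face selected by $y_0$ and has $\phi=\zeta$, so $U=0$ there. With $\chi_\pm=\omega_\pm^2\in\{0,1\}$, a reference has
$$D_0=\bar m_0+\ell(\chi_+-\chi_-),\qquad D_1=\bar m_1+\ell(\chi_++\chi_-). \tag{13}$$
We assign count vectors to references by the signs of $z_0,y_+,y_-$, counting zero as positive.

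*Verification of Eq. (7).* Take $z_0\ge0$, the other case being symmetric. Fix a small constant $\rho>0$. If the counts of the two modules are at distance at least $\rho N$ from the up reference of $E$, then $U\ge\kappa\rho^2N^2-O(N\ell)$, which suffices.

Otherwise, make two moves.

1. Set $m_0$ and $m_1$ to zero. By Eq. (9), $\partial(N^2E)/\partial m_j\ge\kappa N$ at the up reference. Second derivatives are bounded, so half of this bound holds within distance $\rho N$. The added terms have derivatives $O(\ell)$ in $m_j$. This move lowers $U$ by at least $\kappa N(m_0+m_1)/4$.

2. Move $y_0$ to 1 and $y_\pm$ to their signs, with total displacement $\Delta y$. Now $D_0=z_0\ge\bar m_0/2$, so the bracket in Eq. (12) falls by at least $\kappa N\|\Delta y\|_1$. Meanwhile $V$ changes by at most $CN\ell\|\Delta y\|_1$. For large $\Lambda'$, this move lowers $U$ by at least $N\ell\|\Delta y\|_1$, which is $2N\ell/L\ge\sqrt N$ per neuron moved.

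The energy that remains is $R(\phi-\zeta)\ge\kappa\sum_j(e_j-e_j^*)^2$. Adding the three contributions proves Eq. (7).

*Tuning.* Let $P_s\propto e^{-\gamma U+T}$, where $\gamma$ is a small constant times $J$ and
$$T=\tau_+\omega_+^2+\tau_-\omega_-^2+\tau_0\,\omega_+\omega_-.$$
At a reference, $T=\tau_+\chi_++\tau_-\chi_-+\tau_0\chi_+\chi_-$. The logarithm of the number of patterns at a reference depends only on $(\chi_+,\chi_-)$, and it varies by $O(\ell)$.

For $\lambda_\pm\in[-2\ln N,0]$, we can therefore give the references probabilities proportional to $e^{\lambda_+\chi_++\lambda_-\chi_-}$. The required $\tau$'s are $O(\ell)$ and are affine in $\lambda_\pm$. The term $T$ then changes by $o(1)$ per neuron, and it contributes couplings $o(1)$.

From now on, let $\chi_\pm$ denote the labels of the basin, and put $\pi_\pm=\Pr(\chi_\pm=1)$. By Lemma 5, $\pi_\pm$ is within a constant factor of $e^{\lambda_\pm}$. Fix a constant $\lambda_{\max}<0$ such that $\pi_\pm\le\frac18$ on the square $[-2\ln N,\lambda_{\max}]^2$.

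*Symmetry.* The distribution is invariant under permutations within pools. It is also invariant under flipping all neurons while exchanging each $S_j$ with its complement in module $j$. This exchanges the up and down references.

By Lemma 5, the first and second moments of the two modules are thus within $O(\ell/N)$ of those of the ideal mixture. This gives the stated correlations and $\eta=O(L/N)$. The new neurons fire with probability $\frac12$. They are positively correlated with each other and with all other neurons, because $\pi_\pm\le\frac18$.

The same symmetry shows that all neurons of module 1 have a common variance $\sigma^2$, and a common covariance with any given new neuron. Two neurons of module 1 have covariance $\Gamma_=$ if both or neither are preferred, and $\Gamma_{\ne}$ otherwise. Between modules 0 and 1 there are likewise two values, $\Gamma'_=$ and $\Gamma'_{\ne}$.

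Stimuli differ by permutations of module 1. It therefore suffices to arrange $\Gamma_==\Gamma_{\ne}$ and $\Gamma'_==\Gamma'_{\ne}$. Direct expansion gives
$$\operatorname{Var}D_1=n_1(\sigma^2-\Gamma_=)+\frac{n_1^2}2(\Gamma_=-\Gamma_{\ne}),\qquad \operatorname{Cov}(D_0,D_1)=\frac{n_0n_1}2(\Gamma'_=-\Gamma'_{\ne}).$$
So we need a common zero of the two continuous functions
$$\Phi_\pm(\lambda_+,\lambda_-)=\operatorname{Cov}(D_1,D_1\pm D_0)-n_1(\sigma^2-\Gamma_=).$$

*Solution.* In the ideal mixture, $\sigma^2=\delta(1-\delta)$ and $\Gamma_==\delta^2$. By Eq. (13) and Lemma 5, uniformly on the square,
$$\Phi_\pm=2\ell^2\operatorname{Cov}(\chi_++\chi_-,\chi_\pm)+O(\ell)-n_1\big[\delta(1-2\delta)+o(1)\big].$$
Recall that $\ell\ll N\ll\ell^2$.

- On the side $\lambda_+=-2\ln N$, the covariance in $\Phi_+$ is at most $2\pi_+=O(N^{-2})$. Hence $\Phi_+<0$.
- On the side $\lambda_+=\lambda_{\max}$, it is at least $\pi_+(1-\pi_+-\pi_-)\ge\kappa$. Hence $\Phi_+>0$.

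The same holds for $\Phi_-$ and $\lambda_-$. The Poincaré–Miranda theorem [18] states that two continuous functions on a square, each taking opposite signs on its own pair of opposite sides, have a common zero. At this zero, the correlation matrix is the same for all stimuli.

Finally, $U\ge N^2E-O(N\ell)$ and $T=O(\ell)$. Eq. (11) therefore gives $\varepsilon\le e^{-\kappa JN^2}$ as before. ∎

### Codes That Attain the Lower Bound (Proposition 4)

The overlap $\sum_x\sqrt{P_s(x)P_t(x)}$ bounds the error from above, and it multiplies over independent groups of neurons. In both constructions, leftover neurons fire independently with probability $q$.

**Part (a).** By greedy selection, choose $\Omega$ binary words of length $M=O(\ln\Omega)$ at mutual distance at least $M/4$. Form $M$ independent pools of $n=\lfloor N/M\rfloor$ neurons. If $\mathcal C_1$ is small, then $n$ exceeds any prescribed constant.

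Fix $r\in(q,\frac12)$. In each pool, give a pattern with $k$ spikes the weight $e^{-J(k-k^*)^2/2}$. Here $k^*=\lfloor rn\rfloor$ or $k^*=n-\lfloor rn\rfloor$, according to the corresponding bit. All couplings within a pool equal $-J$.

By Lemma 5, $\langle(k-k^*)^2\rangle=O(1)$. The firing probabilities thus lie in $[q,p]$, and the within-pool correlations are $O(1/n)$. Hence $\eta=O(1/N)$.

The two distributions of a pool have overlap at most $2^ne^{-J(1-2r)^2n^2/8}$. Therefore
$$\ln(1/\varepsilon)\ge\kappa Jn^2M\ge\kappa' JN^2/\ln\Omega.$$

**Part (b).** Take $M=\lfloor N/n\rfloor$ independent copies of the $n$-neuron network of Theorem 2, built for any fixed correlation above $c^*$. Only pairs within a copy are correlated, so $\eta\le n/N$.

Each copy encodes $\Omega_n\ge2^{\mathcal C_0n}$ symbols. By the Cauchy–Schwarz inequality, two symbols have overlap at most $2e^{-\kappa Jn^2/2}$.

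Greedy selection gives at least $(\sqrt{\Omega_n}/2)^M$ words of length $M$ that differ pairwise in at least $M/2$ places. For $n\ge n_{\min}$, this code has capacity per neuron bounded away from zero, and $\ln(1/\varepsilon)\ge\kappa JnN$. ∎

## References

1. da Silveira RA, Berry MJ II (2014) High-fidelity coding with correlated neurons. PLoS Comput Biol 10: e1003970. arXiv:1307.3591.
2. Zohary E, Shadlen MN, Newsome WT (1994) Correlated neuronal discharge rate and its implications for psychophysical performance. Nature 370: 140–143.
3. Abbott LF, Dayan P (1999) The effect of correlated variability on the accuracy of a population code. Neural Comput 11: 91–101.
4. Hu Y, Zylberberg J, Shea-Brown E (2014) The sign rule and beyond: boundary effects, flexibility, and noise correlations in neural population codes. PLoS Comput Biol 10: e1003469.
5. da Silveira RA, Rieke F (2021) The geometry of information coding in correlated neural populations. Annu Rev Neurosci 44: 403–424.
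6. Mahuas G, Buffet T, Marre O, Ferrari U, Mora T (2024) Strong, but not weak, noise correlations are beneficial for population coding. arXiv:2406.18439.
7. Tkačik G, Prentice JS, Balasubramanian V, Schneidman E (2010) Optimal population coding by noisy spiking neurons. Proc Natl Acad Sci USA 107: 14419–14424.
8. Granot-Atedgi E, Tkačik G, Segev R, Schneidman E (2013) Stimulus-dependent maximum entropy models of neural population codes. PLoS Comput Biol 9: e1002922.
9. Kang K, Sompolinsky H (2001) Mutual information of population codes and distance measures in probability space. Phys Rev Lett 86: 4958.
10. Li Z, Tian Y, Leighton MP, Lynn CW (2026) Mutual information in high-dimensional neural coding. arXiv:2610.22206.
11. Hillar C, Tran NM (2014) Robust exponential memory in Hopfield networks. arXiv:1411.4625.
12. Chaudhuri R, Fiete I (2017) Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.
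13. Macke JH, Opper M, Bethge M (2011) Common input explains higher-order correlations and entropy in a simple model of neural population activity. Phys Rev Lett 106: 208102.
14. Bose B, Rao TRN (1982) Theory of unidirectional error correcting/detecting codes. IEEE Trans Comput C-31: 521–530.
15. Ledoux M, Talagrand M (1991) Probability in Banach Spaces, Section 3.3. Springer.
16. Moreno-Bote R, Beck J, Kanitscheider I, Pitkow X, Latham P, Pouget A (2014) Information-limiting correlations. Nat Neurosci 17: 1410–1417.
17. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58: 13–30.
18. Kulpa W (1997) The Poincaré–Miranda theorem. Am Math Monthly 104: 545–550.
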